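\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[french,english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry,float}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}
\renewcommand{\thehypothesis}{H\arabic{hypothesis}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\clip}{clip}
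\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Spontaneous Common Noise in Robust McKean--Vlasov Variational Systems: Conditional Propagation of Chaos without Non-Contact, and the Simultaneous Particle--Yosida Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\selectlanguage{english}
\maketitle

\begin{abstract}
We consider forward--backward particle systems under volatility uncertainty whose backward component is driven by a maximal monotone signal with a threshold at a collective reference. Existing results on the joint limit in the number $N$ of particles and the Yosida parameter $\lambda$ require the limiting state to avoid the threshold. We remove this restriction. At contact, the threshold amplifies the Gaussian fluctuations of the reference into a common noise of order one, although all sources of randomness are idiosyncratic. For the asymmetric loss aversion signal, with Lipschitz and possibly degenerate coefficients and a noisy reference, we prove that an explicit conditional McKean--Vlasov system approximates the particles at a polynomial rate, uniformly in $\lambda\in[0,1]$ and over the non-dominated family of models. We deduce that classical propagation of chaos holds with the same uniformity if and only if a time-averaged non-contact condition holds. For directionally differentiable coefficients we identify the simultaneous limits. They are indexed by $c=\lim\lambda\sqrt N\in[0,\infty]$, and the selected signal maximizes $\langle p,\Xi\rangle-\frac c2|p|^2$ over the subdifferential, where $\Xi$ is the fluctuation of the position relative to the threshold. The minimal norm solution is the endpoint $c=\infty$. In general it is not the limit of the unregularized particle system.
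\end{abstract}

\begin{otherlanguage}{french}
\noindent\textbf{Résumé en français.}
Nous considérons des systèmes de particules forward--backward, sous incertitude de volatilité, dirigés par un signal maximal monotone dont le seuil est une référence collective. En cas de contact, les fluctuations gaussiennes de cette référence deviennent un bruit commun d'ordre un. Pour le signal d'aversion aux pertes et une référence bruitée, nous obtenons une propagation du chaos conditionnelle à vitesse polynomiale, uniformément en la régularisation et en le modèle. Nous donnons ensuite une condition nécessaire et suffisante pour la propagation du chaos classique. Enfin, pour des coefficients directionnellement dérivables, nous identifions les limites simultanées en fonction de $\lim\lambda\sqrt N$.
\end{otherlanguage}

\section{Introduction}

\subsection{Background and motivation}

Propagation of chaos says that weakly interacting agents with independent noises become independent in a large population \cite{Sznitman}. The collective observables fluctuate at order $N^{-1/2}$ \cite{Tanaka}, and a Lipschitz response to them fluctuates at the same order. This remains true for backward equations \cite{BDLP,LT}.

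A threshold response is different, because it detects the sign of an arbitrarily small deviation. Kayembe Tshiswaka, Mabela Matendo, Bosonga Bofeki and Mbuyi Mukendi \cite{KMBM} introduced such a response to model asymmetric loss aversion (ALA), in the sense of \cite{KT}, relative to a collective reference. Their signal is a subgradient evaluated at the forward state. Through Yosida regularization they construct a canonical solution, attached to the subgradient of minimal norm, and they obtain backward propagation of chaos for each fixed $\lambda>0$. They leave open the simultaneous limit $N\to\infty$, $\lambda\downarrow0$, and argue heuristically that uniform estimates require a non-contact condition \cite[Section 6]{KMBM}.

Later work controls the time spent near the threshold. Occupation estimates are used for propagation of chaos in \cite{K1} and for Yosida rates in \cite{K2,K3}. In \cite{K3} they are derived from non-degeneracy of the noise across the interface. Forward equations with discontinuous drift are studied in \cite{LRS}.

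These methods do not apply when the limiting state stays on the threshold. This happens when some passive agents sit at the benchmark, or when an aggregate quantity is compared with its own expected value. Three questions then arise. Does an approximation uniform in $(N,\lambda)$ still exist? Is non-contact really necessary for chaos? Which subgradient do the particles select? We answer all three.

Two related mechanisms are known. Erny, Löcherbach and Loukianova \cite{ELL} obtain a common noise from the central limit theorem in forward systems whose interaction is scaled by $N^{-1/2}$. Delarue and Foguen Tchuendom \cite{DFT} show that finite population fluctuations can select among the equilibria of a mean field game. Here the interaction has the usual scaling $N^{-1}$, the amplification comes from the threshold, and the common noise drives a backward equation.

\subsection{The model under study}

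For $\lambda\in[0,1]$ and $1\le i\le N$, the particle system is
\begin{equation}\label{eq:particles}
\begin{cases}
dX^{i,N}_t=b(t,X^{i,N}_t,m^N_t,u^i_t)\,dt+\sigma(t,X^{i,N}_t,m^N_t,u^i_t)\,dB^i_t,\\[3pt]
-dY^{i,N}_t=\bigl[f(t,X^{i,N}_t,m^N_t,Y^{i,N}_t,Z^{i,N}_t,\nu^N_t,u^i_t)+\rho\,\Gamma^{i,N}_t\bigr]dt\\
\hspace{6cm}-Z^{i,N}_tdB^i_t-dL^{i,N}_t,\\[3pt]
X^{i,N}_0=\xi^i,\quad Y^{i,N}_T=g(X^{i,N}_T,m^N_T),\quad \Gamma^{i,N}_t=\cA^\lambda(X^{i,N}_t,m^N_t),\\[3pt]
m^N_t=\frac1N\sum_j\varphi(X^{j,N}_t),\qquad \nu^N_t=\frac1N\sum_j\psi(Y^{j,N}_t).
\end{cases}
\end{equation}
The inputs $(\xi^i,B^i,u^i)$ are independent copies of a model $P\in\cP$, and $\varphi$ collects all the forward observables. The martingale $L^{i,N}$ is orthogonal to $B^i$. It is not written in \cite{KMBM}, but it is needed because $Y^{i,N}$ depends on the other particles.

The map $\cA^\lambda$ is the Yosida approximation of a monotone signal $\cA$, and $\cA^0$ is its minimal norm selection. The main example is the ALA signal
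\begin{equation}\label{eq:ALA}
\cA(x,m)=\partial\vartheta(x-r\mathbf 1)+\alpha x,\qquad
\vartheta(y)=\sum_{j=1}^d\bigl[\kappa_+(y_j)_++\kappa_-(y_j)_-\bigr],
\end{equation}
where $\kappa_->\kappa_+>0$ and $\alpha\ge0$. The reference $r$ is one coordinate of $m$, and $\chi$ denotes the corresponding coordinate of $\varphi$.

\subsection{Analytical difficulties and strategy}

At contact, the gap between state and reference has size $N^{-1/2}$. It must therefore be approximated to a higher order, although the coefficients are only Lipschitz. We single out $\sqrt N$ particles. They are numerous enough to represent the population, and few enough for the others to act on them as an independent environment.

The second difficulty is that a backward equation depends on the filtration, so a central limit theorem for the observables is not sufficient. The stability theory of BSDEs \cite{BDM,PPS} and adapted transport \cite{BBBE} address this issue. We need a rate that is uniform over path-dependent volatilities, under which information may arrive arbitrarily fast. We couple the environment with a Gaussian one on a time grid. We then prove that the solution hardly depends on how information arrives between grid points.

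Finally, the Lipschitz constant of the signal blows up as $\lambda\downarrow0$. We show that the common noise itself keeps the state away from the threshold at scales below $N^{-1/2}$.

\subsection{Main contributions}

\textbf{A rate uniform in $(N,\lambda,P)$ without non-contact.}
We define a corrected McKean--Vlasov system with a Gaussian common noise. For the ALA signal with a noisy reference, its squared distance to \eqref{eq:particles} is at most $CN^{-1/120}$, for all $\lambda\in[0,1]$ and $P\in\cP$ (Theorem~\ref{thm:uniform}). For general monotone signals, Theorem~\ref{thm:general} gives a rate that covers the critical window $\lambda\asymp N^{-1/2}$.

\medskip\noindent
\textbf{The exact condition for classical propagation of chaos.}
In the same ALA setting, classical propagation of chaos is uniform in $(\lambda,P)$ if and only if
\[
\lim_{\delta\downarrow0}\ \sup_{P\in\cP}\int_0^TP\Bigl(\min_j|X_{t,j}-r_t|\le\delta\Bigr)dt=0 .
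\]
Otherwise distinct particles stay correlated (Theorem~\ref{thm:iff}).

\medskip\noindent
\textbf{A selection principle for the simultaneous limit.}
For directionally differentiable coefficients and $\lambda\sqrt N\to c$, the limit is a conditional McKean--Vlasov BSDE whose signal solves an explicit variational problem (Theorem~\ref{thm:limit}). In a closed-form example, all values of $c\in[0,\infty]$ give different limits.

\subsection{Organization of the paper}

Section~2 gives the assumptions and defines the corrected system. Section~3 compares it with the particles. Section~4 proves the uniform rate and the criterion for chaos. Section~5 identifies the limits, and Section~6 discusses the scope of the results.

\begin{figure}[H]
\centering
\[
\boxed{\text{Particles}}\Longrightarrow\boxed{\text{Empirical environment}}\Longrightarrow\boxed{\text{Gaussian environment}}
\]
\[
\Longrightarrow\boxed{\text{Uniform rate}}\quad\boxed{\text{Criterion for chaos}}\quad\boxed{\text{Selection principle}}
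\]
\caption{Order of the arguments.}
\end{figure}

\section{Robust framework, environments and assumptions}

\subsection{Admissible models and coefficients}

\begin{hypothesis}[Models]\label{H1}
Each $P\in\cP$ is a Borel probability on a Polish space $\Omega$, with a filtration $\mathbb F=(\cF_t)_{t\le T}$ satisfying the usual conditions. It carries an $\cF_0$-measurable variable $\xi\in\R^d$, a progressive control $u$, and a continuous martingale $B$ with $d\langle B\rangle_t=a_tdt$. We assume $0<\underline a\le a_t\le\overline a$ and
\[
\sup_{P\in\cP}\E^P\Bigl[|\xi|^4+\int_0^T|u_t|^4dt\Bigr]<\infty .
\]
\end{hypothesis}

The family $\cP$ is otherwise arbitrary. It may be non-dominated or consist of one model. System \eqref{eq:particles} is defined on $(\Omega^N,P^{\otimes N})$, with coordinates $\omega^1,\dots,\omega^N$. All product filtrations are augmented.

\begin{hypothesis}[Coefficients]\label{H2}
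The maps $b,\sigma,f,g,\varphi,\psi$ are Borel. They are uniformly Lipschitz in all variables except $(t,u)$, and have linear growth uniformly in $t$. The map $\varphi$ takes values in $\R^k$, the backward state takes values in $\R^{d'}$, and $\rho>0$.
\end{hypothesis}

No ellipticity is imposed on $\sigma$.

\subsection{The monotone signal}

\begin{hypothesis}[Signal]\label{H3}
We have $\cA(x,m)=A(h(x,m))+q(x,m)$, where $h,q$ are Lipschitz and $A$ is maximal monotone on $\R^{d'}$. The values of $A$ are nonempty, and $|p|\le C(1+|y|)$ for $p\in A(y)$.
\end{hypothesis}

For $\lambda>0$, $\cA^\lambda(x,m)$ is the unique solution $p$ of
\begin{equation}\label{eq:yosida}
p\in A\bigl(h(x,m)-\lambda p\bigr)+q(x,m).
\end{equation}
The minimal norm element $\cA^0(x,m)$ satisfies \eqref{eq:yosida} with $\lambda=0$. In terms of the usual Yosida approximation $A_\lambda$, we have $\cA^\lambda=q+A_\lambda(h-\lambda q)$. By \cite[Proposition 2.6]{Brezis}, $\cA^\lambda$ is $C/\lambda$-Lipschitz for $0<\lambda\le1$, and $|\cA^\lambda|\le|\cA^0|\le C(1+|x|+|m|)$.

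The ALA signal corresponds to $d'=d$, $A=\partial\vartheta+\alpha I$, $h=x-r\mathbf 1$ and $q=\alpha r\mathbf 1$. Let $\clip$ be the projection onto $[-\kappa_-,\kappa_+]$. Solving \eqref{eq:yosida} gives
\begin{equation}\label{eq:clip}
\cA^\lambda_j(x,m)=\frac1{1+\alpha\lambda}\Bigl[\alpha x_j+\clip\Bigl(\frac{x_j-r}\lambda-\alpha r\Bigr)\Bigr].
\end{equation}
This also holds for $\lambda=0$, if $y/0$ is read as $+\infty$, $0$ or $-\infty$ according to the sign of $y$. The distance to the nonsmooth set is $\gap(x,m)=\min_j|x_j-r|$.

Hypotheses (H1)--(H3) are in force throughout. Constants $C$ never depend on $P$, $N$ or $\lambda$. We set
\[
\epsilon=N^{-1/2},\qquad \ell=\epsilon/\lambda .
\]

\subsection{Norms and basic estimates}

On a product space, $\E^P$ integrates only the individual variable $\omega\in\Omega$, whereas $\E$ and $\PP$ refer to all variables. We write $|\cdot|_2$ for the norm of $L^2(\PP)$ and $\|\cdot\|$ for that of $L^2(dt\otimes\PP)$. For a backward pair $\Theta=(Y,Z)$, let
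\[
\|\Theta\|_*=|Y_0|_2+\int_0^T\bigl(|Y_t|_2+|Z_t|_2\bigr)dt .
\]

Let $X$ solve the forward McKean--Vlasov equation, in which $m^N_t$ is replaced by $m_t=\E^P\varphi(X_t)$. Put $X^i=X(\omega^i)$ and $\varpi(s,t)=\int_s^t(1+\E^P|u_v|^2)dv$. The usual moment estimates and the synchronous coupling \cite{Sznitman} give
\begin{gather}
\E^P\sup_t|X_t|^4\le C,\qquad |X_t-X_s|_2^2\le C\varpi(s,t)\le C(t-s)^{1/2},\label{eq:moments}\\
\sup_t\bigl(|X^{i,N}_t-X^i_t|_2+|m^N_t-m_t|_2\bigr)\le C\epsilon.\label{eq:sznitman}
\end{gather}
Indeed, \eqref{eq:sznitman} follows from $|N^{-1}\sum_j\varphi(X^j_t)-m_t|_2\le C\epsilon$ and Gronwall's lemma.

\begin{lemma}[Backward stability]\label{lem:stab}
Let $-dY=F\,dt-Z\,dB-dL$, with square-integrable terms and with $L$ a martingale orthogonal to $B$. If $|F_t|_2\le C_0(|Y_t|_2+|Z_t|_2)+e(t)$, then
\[
\sup_t|Y_t|_2+\|Z\|\le C\Bigl(|Y_T|_2+\int_0^Te(t)\,dt\Bigr).
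\]
\end{lemma}

\begin{proof}
Itô's formula, $a\ge\underline a$ and Young's inequality give, for some $c_0>0$,
\[
|Y_t|_2^2+c_0\int_t^T|Z_s|_2^2ds\le|Y_T|_2^2+C\int_t^T|Y_s|_2^2ds+2\sup_s|Y_s|_2\int_0^Te(s)\,ds .
\]
Apply Gronwall's lemma, and absorb the supremum by Young's inequality.
\end{proof}

All backward equations below have unique square-integrable solutions, by the Picard iteration based on the Kunita--Watanabe decomposition \cite{EPQ}. Uniqueness makes \eqref{eq:particles} exchangeable. The mean-field terms then fit the hypothesis of Lemma~\ref{lem:stab}. In particular, replacing an exchangeable family of signals $\Gamma$ by another one $\Gamma'$ changes each backward pair by at most
\begin{equation}\label{eq:signalstab}
\|\Theta-\Theta'\|_*\le C\|\Gamma-\Gamma'\| .
\end{equation}
The same bound holds for the equation \eqref{eq:backward} below.

\subsection{Systems driven by an environment}

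An \emph{environment} is a filtered probability space $(\Omega^0,\mathbb H,P^0)$. An \emph{input} is a square-integrable $\mathbb H$-progressive process $\gamma$ with values in $\R^k$. On $(\Omega\times\Omega^0,\mathbb F\otimes\mathbb H,P\otimes P^0)$, consider
\begin{equation}\label{eq:forward}
\begin{gathered}
dX^\gamma_t=b(t,X^\gamma_t,m^\gamma_t,u_t)dt+\sigma(t,X^\gamma_t,m^\gamma_t,u_t)dB_t,\qquad X^\gamma_0=\xi,\\
m^\gamma_t=\E^P\varphi(X^\gamma_t)+\epsilon\gamma_t,\qquad\Gamma^\gamma_t=\cA^\lambda(X^\gamma_t,m^\gamma_t).
\end{gathered}
\end{equation}
With any signal $\Gamma$ we associate the conditional McKean--Vlasov BSDE
\begin{equation}\label{eq:backward}
\begin{gathered}
-dY_t=F_t\,dt-Z_t\,dB_t-dL_t,\qquad Y_T=g(X_T,m_T),\\
F_t=f\bigl(t,X_t,m_t,Y_t,Z_t,\E^P\psi(Y_t),u_t\bigr)+\rho\,\Gamma_t,
\end{gathered}
\end{equation}
where $L$ is orthogonal to $B$. For $\Gamma=\Gamma^\gamma$, we write $\Theta^\gamma=(Y^\gamma,Z^\gamma)$ and $R^\gamma=(Y^\gamma,Z^\gamma,F^\gamma)$.

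Gronwall's lemma and Lemma~\ref{lem:stab} give $\sup_t|Y^\gamma_t|_2\le C(1+\|\gamma\|)$ and
\begin{gather}
|X^\gamma_t-X^{\gamma'}_t|_2^2\le C\epsilon^2\int_0^t|\gamma_s-\gamma'_s|_2^2\,ds,\label{eq:fstab}\\
\|\Gamma^\gamma-\Gamma^{\gamma'}\|+\|R^\gamma-R^{\gamma'}\|\le C\ell\,\|\gamma-\gamma'\|\qquad(\lambda>0).\label{eq:bstab}
\end{gather}

We shall use two structural facts. First, by Picard iteration, $X^\gamma_t$ depends on the environment only through $(\gamma_s)_{s\le t}$. Second, suppose that $\mathbb H'\subset\mathbb H$ is \emph{immersed}, meaning that $\mathbb H'$-martingales are $\mathbb H$-martingales. If $\Gamma$ is adapted to $\mathbb F\otimes\mathbb H'$, then the solutions of \eqref{eq:backward} in the two filtrations coincide, by uniqueness.

The zero input gives processes $\Theta^\circ,\Gamma^\circ,R^\circ$ that depend on $\omega$ alone. They form the regularized solution of \cite{KMBM} when $\lambda>0$, and the canonical solution when $\lambda=0$.

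\begin{definition}[Gaussian environment and corrected system]
Let $(\W(H))_{H\in L^2(P)}$ be a centered Gaussian family on $\Omega^0=\R^{\mathbb N}$ with $\E[\W(H)\W(H')]=\Cov^P(H,H')$. It acts on vectors coordinatewise. Set
\[
\cG_t=\sigma\bigl(\W(H):H\in L^2(\cF_t)\bigr),\qquad G_t=\W(\varphi(X_t)).
\]
The \emph{corrected system} $(\tilde X,\tilde m,\tilde\Gamma,\tilde\Theta)$ is \eqref{eq:forward}--\eqref{eq:backward} with $\mathbb H=(\cG_t)$ and $\gamma=G$.
\end{definition}

We have $\E[\W(H)|\cG_t]=\W(\E^P[H|\cF_t])$, and the remainder is independent of $\cG_t$; see \cite{Janson} for Gaussian Hilbert spaces.

\begin{remark}[Choice of the filtration]
The filtration $(\cG_t)$ can be strictly larger than that of $G$. It records the fluctuations of everything the particles already know, including quantities that will affect the observables only later.
\end{remark}

\section{Reduction of the particle system to the Gaussian environment}

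Fix $P\in\cP$ and $N\ge2$, and set $n=\lfloor\sqrt N\rfloor$. In this section $0<\lambda\le1$.

\subsection{The empirical environment}

The variables $\omega^{n+1},\dots,\omega^N$ form an environment, with input
\[
\gamma^N_t=\epsilon\sum_{j>n}\bigl(\varphi(X^j_t)-m_t\bigr),\qquad\|\gamma^N\|\le C .
\]
A hat denotes the system driven by $\gamma^N$. For $i\le n$, a superscript $i$ means evaluation at $\omega=\omega^i$.

\begin{proposition}[Decoupling]\label{prop:decouple}
For $i\le n$,
\begin{gather*}
\|X^{i,N}-\hat X^i\|+\|m^N-\hat m\|\le C\epsilon N^{-1/4},\\
\|\Theta^{i,N}-\hat\Theta^i\|_*\le C(1+\ell)N^{-1/4}.
\end{gather*}
\end{proposition}

\begin{proof}
For an exchangeable family $(Q^j)_{j\le N}$, the variance formula for sampling without replacement gives
\begin{equation}\label{eq:sampling}
\Bigl|\frac1N\sum_{j\le N}Q^j-\frac1n\sum_{j\le n}Q^j\Bigr|_2\le n^{-1/2}|Q^1|_2 .
\end{equation}

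\noindent\textbf{Forward component.}
Let $Q^j=\varphi(X^{j,N}_t)-\varphi(X^j_t)$ and $\hat Q^j=\varphi(\hat X^j_t)-\varphi(X^j_t)$. Both have norm at most $C\epsilon$, by \eqref{eq:sznitman} and \eqref{eq:fstab}. The term $\epsilon\gamma^N_t$ cancels in
\[
m^N_t-\hat m_t=\frac1N\sum_{j\le n}\bigl(\varphi(X^j_t)-m_t\bigr)+\frac1N\sum_{j\le N}Q^j-\E^P\hat Q .
\]
The first term has norm at most $C\sqrt n/N$. Replace the other two by averages over $j\le n$. This costs $C\epsilon n^{-1/2}$, by \eqref{eq:sampling} and the conditional independence of the $\hat Q^j$. Hence
\[
|m^N_t-\hat m_t|_2\le C\epsilon N^{-1/4}+C|X^{1,N}_t-\hat X^1_t|_2 ,
\]
and Gronwall's lemma gives the first estimate.

\medskip\noindent\textbf{Backward component.}
The norms $|Y^{j,N}_t|_2$ and $|\hat Y_t|_2$ are bounded uniformly in $\lambda$, by Lemma~\ref{lem:stab}. The same two replacements give
\[
|\nu^N_t-\E^P\psi(\hat Y_t)|_2\le CN^{-1/4}+C|Y^{1,N}_t-\hat Y^1_t|_2 .
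\]
The forward arguments of $f$ and $g$ differ by at most $C\epsilon$, and $\|\Gamma^{1,N}-\hat\Gamma^1\|\le C\ell N^{-1/4}$. The equation for $\hat\Theta^1$ remains valid in the filtration of all $N$ particles, since the added factors are independent. Lemma~\ref{lem:stab} concludes the proof.
\end{proof}

\subsection{A Gaussian coupling on a time grid}

Set $D=\lfloor N^{1/20}\rfloor$, $J=D^3$, $t_l=lT/J$ and $I_l=[t_{l-1},t_l)$. Let $\Pi$ freeze a path at the left endpoints of the coarser grid of step $T/D$. Its range $\cV\subset L^2([0,T];\R^k)$ is a Euclidean space of dimension $kD$. By \eqref{eq:moments},
\begin{equation}\label{eq:freeze}
\|G-\Pi G\|^2+\|\gamma^N-\Pi\gamma^N\|^2\le C/D .
\end{equation}

Decompose the $\cV$-valued variable $V=\Pi(\varphi(X)-m)$ as $\sum_{l=0}^JV_l$, where
\[
V_0=\E^P[V|\cF_0],\qquad V_l=\E^P[V|\cF_{t_l}]-\E^P[V|\cF_{t_{l-1}}].
\]
Since $X$ is adapted, the path $V_l$ vanishes on $[0,t_l)$. Burkholder's inequality in Hilbert space gives $\E^P(\sum_l|V_l|^2)^2\le C\E^P|V|^4\le C$. Therefore
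\begin{equation}\label{eq:burk}
\sum_l\E^P\bigl[|V_l|^2+|V_l|^3+|V_l|^4\bigr]\le C .
\end{equation}
Let $\Sigma_l$ be the covariance of $V_l$.

\begin{definition}
A sequence $\Delta=(\Delta_l)_{0\le l\le J}$ in an environment is a \emph{skeleton} if each $\Delta_l$ has law $\mathcal N(0,\Sigma_l)$, is $\cH_{t_l}$-measurable and, for $l\ge1$, is independent of $\cH_{t_{l-1}}$. We write $\gamma^\Delta=\sum_l\Delta_l$.
\end{definition}

All skeletons have the same law. In the Gaussian environment, $\Delta_l=\W(V_l)$ is a skeleton with $\gamma^\Delta=\Pi G$.

We enlarge the empirical environment by independent uniform variables, one revealed at each $t_l$. By immersion, the hatted system is unchanged.

\begin{lemma}[Empirical skeleton]\label{lem:coupling}
The enlarged empirical environment carries a skeleton $\Delta$ with $\|\gamma^N-\gamma^\Delta\|^2\le C/D$.
\end{lemma}

\begin{proof}
We apply the coupling method of Yurinskii \cite{Yurinskii} conditionally at each step. Put $\Delta^N_l=\epsilon\sum_{j>n}V_l(\omega^j)$, so that $\Pi\gamma^N=\sum_l\Delta^N_l$.

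\medskip\noindent\textbf{Smoothed total variation.}
Condition on $\cH_{t_{l-1}}$, with no conditioning if $l=0$. Then $\Delta^N_l$ is a sum of independent centered vectors, with covariance
\[
\Sigma^N_l=\frac1N\sum_{j>n}\E^P[V_l\otimes V_l|\cF_{t_{l-1}}](\omega^j).
\]
Since $n/N\le\epsilon$, we have $\E|\Sigma^N_l-\Sigma_l|_{\rm HS}\le2\epsilon(\E^P|V_l|^4)^{1/2}$.

Let $\zeta$ be an independent standard Gaussian vector in $\cV$, and let $\eta>0$. For a Borel set $E$, put $\Phi(x)=\PP(x+\eta\zeta\in E)$. Differentiating the Gaussian density gives
\[
|\nabla^2\Phi|_{\rm HS}\le C\eta^{-2},\qquad|\nabla^3\Phi[v,v,v]|\le C\eta^{-3}|v|^3,
\]
with absolute constants. Replace the summands of $\Delta^N_l$ one at a time by Gaussian vectors with the same covariances, expanding $\Phi$ to second order. Then interpolate linearly between $\Sigma^N_l$ and $\Sigma_l$. Let $\pi_l$ be the total variation distance between the conditional law of $\Delta^N_l+\eta\zeta$ and $\mathcal N(0,\Sigma_l+\eta^2I)$. The two steps give
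\[
\E\pi_l\le C\epsilon\bigl(\eta^{-3}\E^P|V_l|^3+\eta^{-2}(\E^P|V_l|^4)^{1/2}\bigr).
\]
By \eqref{eq:burk}, $\sum_l\E\pi_l\le C\epsilon(\eta^{-3}+\eta^{-2}J^{1/2})$.

\medskip\noindent\textbf{Construction.}
Use the uniform variable revealed at $t_l$ to realize a conditional maximal coupling. This yields $\Delta_l$, with conditional law $\mathcal N(0,\Sigma_l)$, and standard Gaussian vectors $\zeta_l,\zeta'_l$ such that
\[
\Delta^N_l+\eta\zeta_l=\Delta_l+\eta\zeta'_l
\]
outside an event of probability $\E\pi_l$. The sequence $\Delta$ is a skeleton. Since $\E|\Delta^N_l|^4+\E|\Delta_l|^4\le C\E^P|V_l|^4$,
\[
|\Delta^N_l-\Delta_l|_2^2\le4\eta^2kD+C(\E\pi_l)^{1/2}(\E^P|V_l|^4)^{1/2}.
\]
The variables $\Delta^N_l-\Delta_l$ are martingale differences, hence orthogonal. By Cauchy--Schwarz and \eqref{eq:burk},
\[
\|\Pi\gamma^N-\gamma^\Delta\|^2\le CJD\eta^2+C\bigl[\epsilon(\eta^{-3}+\eta^{-2}J^{1/2})\bigr]^{1/2}.
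\]
Take $\eta=D^{-5/2}$. As $\epsilon\le D^{-10}$, the right side is at most $C/D$. We conclude with \eqref{eq:freeze}.
\end{proof}

\subsection{Stability with respect to the arrival of information}

\begin{proposition}[The skeleton determines the backward pair]\label{prop:info}
There is a function $\bar\Theta$ of $(t,\omega,\Delta)$, depending on $(P,N,\lambda)$, with the following property. In every environment with a skeleton $\Delta$, and for every input $\gamma$,
\[
\|\Theta^\gamma-\bar\Theta\|_*\le C\ell\bigl(D^{-1/2}+\|\gamma-\gamma^\Delta\|\bigr).
\]
\end{proposition}

\begin{proof}
Consider the environment that looks one step ahead: on $I_l$, its $\sigma$-field is $\sigma(\Delta_0,\dots,\Delta_l)$. Let $R=(Y,Z,F)$ be the solution in this environment with input $\gamma^\Delta$. For $t\in I_l$, let $\bar R_t$ be obtained from $R_t$ by integrating out $\Delta_l$. We take $\bar\Theta=(\bar Y,\bar Z)$, and first prove that
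\begin{equation}\label{eq:last}
\int_0^T|R_t-\bar R_t|_2\,dt\le C\ell D^{-1/2}.
\end{equation}

\noindent\textbf{A random translation of the input.}
Let $\zeta$ be an independent standard Gaussian vector in $\cV$, revealed at time $0$, and let $\eta=1/D$. Denote by $R'$ the solution with input $\gamma^\Delta+\eta\zeta$. By immersion and \eqref{eq:bstab},
\begin{equation}\label{eq:translate}
\|R'-R\|\le C\ell D^{-1/2},\qquad\|R'-R^\circ\|\le C\ell .
\end{equation}

Put $S_l=\Delta_0+\dots+\Delta_l$. Since $\Delta_j$ vanishes on $[0,t_j)$, the input agrees with $S_j+\eta\zeta$ on $[0,t_j)$. Fix $l\ge1$. On $[t_{l-1},T]$, the signal is therefore adapted to the smaller environment given by
\[
\sigma(S_l+\eta\zeta,\Delta_{l+1},\dots,\Delta_j)\quad\text{on }I_j,\qquad j\ge l .
\]
This filtration is immersed in the full one, because the future increments are independent of the past. By uniqueness on $[t_{l-1},T]$, for almost every $t\in I_l$ there is a measurable $\Phi_t$ with
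\[
R'_t-R^\circ_t=\Phi_t(\omega,S_l+\eta\zeta).
\]

\noindent\textbf{Influence of the last increment.}
Let $\Psi_t(\omega,x)=\E_\zeta\Phi_t(\omega,x+\eta\zeta)$. Gaussian integration by parts and Bessel's inequality give $|\nabla_x\Psi_t|^2\le\eta^{-2}\E_\zeta|\Phi_t(\omega,x+\eta\zeta)|^2$. The Gaussian Poincaré inequality in the variable $\Delta_l$ then yields
\[
\bigl|\Psi_t(\omega,S_l)-\E_{\Delta_l}\Psi_t(\omega,S_l)\bigr|_2\le\eta^{-1}(\Tr\Sigma_l)^{1/2}|R'_t-R^\circ_t|_2 .
\]
This holds first for bounded $\Phi_t$, and then in general by density.

Now $\bar R_t$ is the best approximation of $R_t$ by a function of $(\omega,\Delta_0,\dots,\Delta_{l-1})$. Comparing it with $R^\circ_t+\E_{\Delta_l}\Psi_t(\omega,S_l)$, we get
\[
|R_t-\bar R_t|_2\le|R_t-R'_t|_2+\eta^{-1}(\Tr\Sigma_l)^{1/2}|R'_t-R^\circ_t|_2 .
\]
By \eqref{eq:burk}, $\sum_l|I_l|\Tr\Sigma_l\le C/J$. Integrate in time, and use Cauchy--Schwarz and \eqref{eq:translate}. Since $\eta^{-1}J^{-1/2}=D^{-1/2}$, this proves \eqref{eq:last}.

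\medskip\noindent\textbf{Projection on an arbitrary environment.}
Let $\mathbb H$ carry the skeleton $\Delta$, and set $\cH^+_t=\cH_{t_l}$ on $I_l$ and $\cH^+_T=\cH_T$. The look-ahead filtration of $\Delta$ is immersed in $\mathbb H^+$. Hence $R$ also solves the equation in $\mathbb F\otimes\mathbb H^+$.

Let $\check R_t=\E[R_t|\cF_t\otimes\cH_t]$. Then
\[
\check Y_t=\E\Bigl[g(X_T,m_T)+\int_t^T\check F_s\,ds\,\Big|\,\cF_t\otimes\cH_t\Bigr].
\]
Thus $\check Y$ solves a backward equation in $\mathbb F\otimes\mathbb H$, with driver $\check F$ and some integrand $Z^\sharp$ against $B$.

We claim that $Z^\sharp=\check Z$. Let $M=\int\theta^\top dB$, with $\theta$ bounded and $\mathbb F\otimes\mathbb H$-predictable. It is a martingale in both filtrations. Integration by parts in each of them gives
\[
\E\int_0^T(Z_ta_t\theta_t-F_tM_t)\,dt=\E[Y_TM_T]=\E\int_0^T(Z^\sharp_ta_t\theta_t-\check F_tM_t)\,dt .
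\]
The terms containing $M_t$ are equal. Since $a$ is $\mathbb F$-adapted and invertible, the claim follows.

\medskip\noindent\textbf{Conclusion.}
The variable $\bar R_t$ is $\cF_t\otimes\cH_t$-measurable. So both $|R_t-\check R_t|_2$ and $|\check R_t-\bar R_t|_2$ are at most $|R_t-\bar R_t|_2$. Consequently $(\check Y,\check Z)$ solves \eqref{eq:backward} with signal $\Gamma^\gamma$, up to an error in the driver of norm at most
\[
C|R_t-\bar R_t|_2+C|\Gamma^\gamma_t-\Gamma^{\gamma^\Delta}_t|_2 .
\]
Lemma~\ref{lem:stab}, \eqref{eq:last} and \eqref{eq:bstab} give the stated bound for $\|\Theta^\gamma-(\check Y,\check Z)\|_*$. Finally, $\check Y_0=\bar Y_0$, because $\Delta_1$ is independent of $\cH_0$. Hence $\|(\check Y,\check Z)-\bar\Theta\|_*\le C\ell D^{-1/2}$ by \eqref{eq:last}.
\end{proof}

\subsection{Conditional propagation of chaos for monotone signals}

Let $\omega^0$ be the Gaussian environment, and let $\omega^1,\omega^2,\dots$ be independent samples of $P$, independent of $\omega^0$. A superscript $i$ on the corrected system means evaluation at $(\omega^i,\omega^0)$. These copies are i.i.d.\ conditionally on $\omega^0$.

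\begin{theorem}[Robust conditional propagation of chaos]\label{thm:general}
Assume {\rm(H1)--(H3)} and let $P\in\cP$. On an extension of this space one can realize the particle systems for all $N\ge2$, with the $N$th system using $\omega^1,\dots,\omega^n$ as its first $n$ inputs. The coupling does not depend on $\lambda$, and for $i\le n$,
\begin{equation}\label{eq:fwdrate}
\|X^{i,N}-\tilde X^i\|^2+\|m^N-\tilde m\|^2\le CN^{-1-1/20}.
\end{equation}
Moreover, the error
\[
\mathcal E(N,\lambda,P)=\max_{i\le n}\Bigl(\|\Theta^{i,N}-\tilde\Theta^i\|_*^2+\|\Gamma^{i,N}-\tilde\Gamma^i\|^2\Bigr)
\]
satisfies
\begin{equation}\label{eq:bwdrate}
\sup_{P\in\cP}\mathcal E(N,\lambda,P)\le C\Bigl(N^{-1/2}+\frac{N^{-1/20}}{N\lambda^2}\Bigr),\qquad0<\lambda\le1 .
\end{equation}
\end{theorem}

\begin{proof}
For each $N$, sample the enlarged empirical environment from its conditional law given that its skeleton equals the Gaussian skeleton $(\W(V_l))_l$. It then has the correct law and is independent of $(\omega^i)_{i\ge1}$. Together with $\omega^1,\dots,\omega^n$, it defines a copy of \eqref{eq:particles}.

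By \eqref{eq:freeze} and Lemma~\ref{lem:coupling}, both $G$ and $\gamma^N$ are within $CD^{-1/2}$ of $\gamma^\Delta$. We apply \eqref{eq:fstab} and Proposition~\ref{prop:info} separately in each environment, so no filtration on the joint space is needed. Both forward systems are within $C\epsilon D^{-1/2}$ of the one driven by $\gamma^\Delta$. Both backward pairs are within $C\ell D^{-1/2}$ of the same function $\bar\Theta(\cdot,\omega^i,\Delta)$.

Proposition~\ref{prop:decouple} now gives \eqref{eq:fwdrate} and the bound on $\Theta$. The bound on $\Gamma$ follows from \eqref{eq:fwdrate}, since $\cA^\lambda$ is $C/\lambda$-Lipschitz.
\end{proof}

\begin{remark}[Empirical laws]
By \eqref{eq:sampling}, for every bounded Lipschitz function $\phi$,
\[
\int_0^T\Bigl|\frac1N\sum_{i\le N}\phi(Y^{i,N}_t)-\E^P\phi(\tilde Y_t)\Bigr|_2dt\le C_\phi\bigl(N^{-1/4}+\mathcal E(N,\lambda,P)^{1/2}\bigr).
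\]
Thus the whole population follows the conditional law of the corrected system.
\end{remark}

\section{Propagation of chaos uniformly in the regularization}

\subsection{Non-contact generated by the common noise}

\begin{hypothesis}[ALA signal with a noisy reference]\label{H4}
The signal is \eqref{eq:ALA}. There are $v_0,\tau_0>0$ such that, for all $P\in\cP$ and $0<t-s\le\tau_0$,
\[
\E^P\bigl|\chi(X_t)-\E^P[\chi(X_t)|\cF_s]\bigr|^2\ge v_0(t-s).
\]
\end{hypothesis}

\begin{remark}
For affine $\chi$, this holds as soon as $\E^P|\sigma(t,X_t,m_t,u_t)^\top\nabla\chi|^2$ is uniformly bounded below, since the drift contributes only $O((t-s)^{3/4})$ in $L^2$. So it is enough that a fraction of the population be noisy. The rest may stay on the threshold forever.
\end{remark}

\begin{lemma}[Small-ball estimate]\label{lem:smallball}
Under {\rm(H4)}, for every $\delta>0$,
\[
\int_0^T\PP\bigl(\gap(\tilde X_t,\tilde m_t)\le\delta\epsilon\bigr)dt\le C\delta^{2/5}.
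\]
\end{lemma}

\begin{proof}
We may assume that $\tau=\delta^{6/5}\le\min(1,\tau_0,T)$. Fix $t\ge\tau$, put $s=t-\tau$, and consider the input $\gamma_v=\E[G_v|\cG_s]$. It equals $G$ on $[0,s]$, and $|G_v-\gamma_v|_2^2\le C\varpi(s,t)$ on $[s,t]$. By \eqref{eq:fstab},
\[
\tilde X_{t,j}-\tilde r_t=(X^\gamma_{t,j}-r^\gamma_t)-\epsilon\zeta+\epsilon e,\qquad|e|_2^2\le C\tau\,\varpi(s,t),
\]
where $\zeta=\W\bigl(\chi(X_t)-\E^P[\chi(X_t)|\cF_s]\bigr)$.

The first term on the right depends only on $\omega$ and $\cG_s$. The variable $\zeta$ is independent of both, and is Gaussian with variance at least $v_0\tau$. Therefore
\[
\PP\bigl(|\tilde X_{t,j}-\tilde r_t|\le\delta\epsilon\bigr)\le C\delta\tau^{-1/2}+C\delta^{-2}\tau\,\varpi(t-\tau,t).
\]
Sum over $j$ and integrate in $t$. The total is at most $\tau+C\delta\tau^{-1/2}+C\delta^{-2}\tau^2\le C\delta^{2/5}$.
\end{proof}

\subsection{The uniform rate}

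\begin{theorem}[Conditional propagation of chaos without non-contact]\label{thm:uniform}
Assume {\rm(H1)--(H4)}. Under the coupling of Theorem~\ref{thm:general},
\[
\sup_{P\in\cP}\ \sup_{0\le\lambda\le1}\mathcal E(N,\lambda,P)\le CN^{-1/120}.
\]
\end{theorem}

\begin{proof}
Set $\theta=N^{-1/20}$, $\delta=\theta^{5/12}$ and $\lambda'=\delta\epsilon$. Then $\theta\delta^{-2}=\delta^{2/5}=N^{-1/120}$. For $\lambda\ge\lambda'$, the claim is \eqref{eq:bwdrate}.

Let $0\le\lambda<\lambda'$. By \eqref{eq:clip},
\[
|\cA^\lambda-\cA^{\lambda'}|(x,m)\le C\lambda'(1+|x|)+C\mathbf 1_{\{\gap(x,m)\le C\lambda'(1+|r|)\}} .
\]
The limiting reference $r_t$ is bounded. The set where $r^N_t$ or $\tilde r_t$ differs from it by more than $1$ has $dt\otimes\PP$-measure at most $C/N$. By \eqref{eq:fwdrate}, the gaps of the particle and of the corrected system differ by more than $\delta\epsilon$ on a set of measure at most $C\theta\delta^{-2}$. Lemma~\ref{lem:smallball} therefore gives, with the dependence on $\lambda$ displayed,
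\[
\|\Gamma^{i,N,\lambda}-\Gamma^{i,N,\lambda'}\|^2+\|\tilde\Gamma^\lambda-\tilde\Gamma^{\lambda'}\|^2\le C\bigl(N^{-1}+\delta^{2/5}+\theta\delta^{-2}\bigr).
\]
Apply \eqref{eq:signalstab} in each system, and then use the result for $\lambda'$.
\end{proof}

\subsection{Necessity and sufficiency of non-contact}

Define
\[
\mathfrak o(\delta)=\sup_{P\in\cP}\int_0^TP\bigl(\gap(X_t,m_t)\le\delta\bigr)dt .
\]
For a single model, $\mathfrak o(0+)=0$ means that $P(X_{t,j}=r_t)=0$ for every $j$ and almost every $t$.

\begin{theorem}[Criterion for classical propagation of chaos]\label{thm:iff}
Assume {\rm(H1)--(H4)}. Then
\[
\lim_{N\to\infty}\ \sup_{P\in\cP}\ \sup_{0\le\lambda\le1}\|\Theta^{1,N}-\Theta^\circ(\omega^1)\|_*=0
\quad\Longleftrightarrow\quad\mathfrak o(0+)=0 .
\]
If $\mathfrak o(0+)>0$, then for each $c<\infty$ there is $\beta>0$ with the following property. For every large $N$ there is $P\in\cP$ such that, for all $\lambda\le cN^{-1/2}$:
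\begin{enumerate}
\item[(i)] $\|\Theta^{1,N}-\Theta'(\omega^1)\|_*\ge\beta$ for every pair of processes $\Theta'$ on $\Omega$;
\item[(ii)] for some coordinate $j$ and some probability density $w$ on $[0,T]$, bounded independently of $N$,
\[
\Cov\Bigl(\int_0^Tw(t)\Gamma^{1,N}_{t,j}dt,\int_0^Tw(t)\Gamma^{2,N}_{t,j}dt\Bigr)\ge\beta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Sufficiency.}
This is the localization near the threshold suggested in \cite{KMBM}; see also \cite{K1}. Let $0<\delta\le1$. On the event $\{\gap(X^1_t,m_t)>\delta\}$,
\[
|\Gamma^{1,N}_t-\Gamma^\circ_t|\le C\delta^{-1}\bigl(|X^{1,N}_t-X^1_t|+|m^N_t-m_t|\bigr).
\]
Only the dependence of \eqref{eq:clip} on $(x_j-r)/\lambda$ needs attention. If $x_j-r$ moves by more than $\delta/2$, use the boundedness of $\clip$. Otherwise, either $\lambda\ge\delta/C$ and the Lipschitz bound applies, or both values of $\clip$ are saturated on the same side.

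By \eqref{eq:sznitman} and Lemma~\ref{lem:stab}, comparison with the independent copies $\Theta^\circ(\omega^i)$ gives
\[
\|\Theta^{1,N}-\Theta^\circ(\omega^1)\|_*^2\le C\bigl(\mathfrak o(\delta)+N^{-1}\delta^{-2}\bigr).
\]
This proves sufficiency. It remains to prove (i) and (ii) when $\mathfrak o(0+)>0$.

\medskip\noindent\textbf{Choice of a time window.}
Let $\beta_0=\mathfrak o(0+)/(2d)$. For each $N$, choose $P$ and $j$ such that $p(t)=P(|X_{t,j}-r_t|\le\epsilon)$ satisfies $\int_0^Tp\ge\beta_0$.

Let $\tau>0$ be small, to be fixed independently of $N$ and $P$. Take a smooth probability density $w_0$ supported in $(0,\tau^3)$. Averaging over $t_*\in[\tau,T-\tau]$, we find a translate $w=w_0(\cdot-t_*)$ with
\[
\int_0^Tw(t)p(t)\,dt\ge\frac{\beta_0-3\tau}T\ge\frac{\beta_0}{2T}.
\]

\noindent\textbf{A shift that moves the reference but not the state.}
Let $H$ be the positive multiple of $\chi(X_{t_*})-\E^P[\chi(X_{t_*})|\cF_{t_*-\tau}]$ with $|H|_2=\tau^{-3/4}$. Define the deterministic input $\gamma_t=\Cov^P(H,\varphi(X_t))$. It vanishes before $t_*-\tau$, and \eqref{eq:moments} gives $|\gamma_t|\le C\tau^{-1/2}$ up to time $t_*+\tau$. Hence
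\[
\int_0^{t_*+\tau}|\gamma_t|^2dt\le C .
\]
By (H4) and \eqref{eq:moments}, its reference coordinate satisfies
\[
\gamma^r_t\ge K:=\sqrt{v_0}\,\tau^{-1/4}-C\qquad\text{on }[t_*,t_*+\tau^3].
\]

Use superscripts $\pm$ for the inputs $G\pm\gamma$. On this window, \eqref{eq:fstab} gives
\[
y^\pm_t:=X^\pm_{t,j}-r^\pm_t=X_{t,j}-r_t+\epsilon(\mp\gamma^r_t+e^\pm_t),\qquad|e^\pm_t|_2\le C,
\]
with $C$ independent of $\tau$. For $\lambda\le c\epsilon$, formula \eqref{eq:clip} gives
\[
\Gamma^\pm_{t,j}=\alpha X_{t,j}+\clip(y^\pm_t/\lambda-\alpha r_t)+O_{L^2}(C_{\tau,c}\,\epsilon).
\]
Outside an event of probability $CK^{-2}$, we have $|e^\pm_t|\le K/2$. Then $y^-_t\ge y^+_t$, and the two values of $\clip$ are in the same order. If also $|X_{t,j}-r_t|\le\epsilon$, then $y^-_t$ and $-y^+_t$ are at least $(K/2-1)\epsilon$. For $K$ large in terms of $c$, the two values are then $\kappa_+$ and $-\kappa_-$. Therefore
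\[
\E\int_0^Tw\,(\Gamma^-_{t,j}-\Gamma^+_{t,j})\,dt\ge(\kappa_++\kappa_-)\Bigl(\frac{\beta_0}{2T}-\frac C{K^2}\Bigr)-C_{\tau,c}\,\epsilon .
\]
Fix $\tau$ small enough. For large $N$, the right side is at least some $\beta_1>0$.

\medskip\noindent\textbf{Cameron--Martin formula.}
Set $\Lambda=e^{-|H|_2^2/2}\bigl(e^{-\W(H)}-e^{\W(H)}\bigr)$. This variable is centered, $\cG_{t_*}$-measurable and independent of $\omega$, and $|\Lambda|_2\le C_\tau$. Under the density $e^{\pm\W(H)-|H|_2^2/2}$, the process $G$ has the law of $G\pm\gamma$. The last inequality therefore reads
\begin{equation}\label{eq:CM}
\E\Bigl[\Lambda\int_0^Tw\,\tilde\Gamma_{t,j}\,dt\Bigr]\ge\beta_1 .
\end{equation}
By Cauchy--Schwarz, the variance of $\E^P\int w\,\tilde\Gamma_{t,j}dt$ is at least $\beta_1^2/C_\tau^2$. This variance is the covariance of two conditionally independent copies. Theorem~\ref{thm:uniform} now gives (ii).

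\medskip\noindent\textbf{Transfer to the backward pair.}
Write $f_t(\Theta)=f(t,X_t,m_t,Y_t,Z_t,\E^P\psi(Y_t),u_t)$. Test \eqref{eq:backward} against $\Lambda w$. Since $w$ is supported after $t_*$, the martingale terms have zero expectation, and
\[
\rho\,\E\Bigl[\Lambda\int_0^Tw\,\tilde\Gamma_t\,dt\Bigr]=\E\Bigl[\Lambda\int_0^T\bigl(w'\,\tilde Y_t-w\,f_t(\tilde\Theta)\bigr)dt\Bigr].
\]
The right side vanishes if $\tilde\Theta$ is replaced by a function $\Theta'$ of $\omega$ alone with $\|\Theta'\|_*<\infty$. By \eqref{eq:CM} and the Lipschitz property of $f$, we obtain $\rho\beta_1\le C_\tau\|\tilde\Theta-\Theta'\|_*$. Theorem~\ref{thm:uniform} gives (i), and hence necessity.
\end{proof}

\section{Variational identification of the simultaneous limit}

\subsection{Yosida approximation at a moving point}

For a nonempty compact convex set $K$ and a vector $\zeta$, define
\[
\mathcal S_c(K,\zeta)=\argmax_{p\in K}\Bigl\{\langle p,\zeta\rangle-\frac c2|p|^2\Bigr\},\qquad0\le c<\infty,
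\]
and let $\mathcal S_\infty(K,\zeta)$ be the element of minimal norm in $K$. For $0<c<\infty$, this is the projection of $\zeta/c$ onto $K$. For $c=0$, it is an exposed face of $K$.

The next lemma extends the classical convergence $A_\lambda y\to A^0y$ of \cite{Brezis}, by the same monotonicity argument.

\begin{lemma}[Tilted selection]\label{lem:tilt}
Let $\epsilon_N,\lambda_N\to0$, with $\lambda_N/\epsilon_N\to c\in[0,\infty]$. Suppose that $(y_N-y)/\epsilon_N\to\zeta$, that $q_N\to q$, and that $p_N\in A(y_N-\lambda_Np_N)+q_N$. Then every limit point of $(p_N)$ belongs to $\mathcal S_c(A(y)+q,\zeta)$.
\end{lemma}

\begin{proof}
Let $p$ be a limit point, and put $K=A(y)+q$. The graph of $A$ is closed, so $p\in K$. For $p'\in K$, monotonicity gives
\[
\bigl\langle(p_N-q_N)-(p'-q),\ y_N-y-\lambda_Np_N\bigr\rangle\ge0 .
\]
If $c<\infty$, divide by $\epsilon_N$ to obtain $\langle p-p',\zeta-cp\rangle\ge0$. If $c=\infty$, divide by $\lambda_N$ to obtain $\langle p'-p,p\rangle\ge0$. These inequalities characterize $\mathcal S_c(K,\zeta)$.
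\end{proof}

\subsection{The selection theorem}

\begin{hypothesis}[Directional derivatives]\label{H5}
The maps $b,\sigma,\varphi,h$ have one-sided directional derivatives in $(x,m)$, at every point and in every direction.
\end{hypothesis}

Let $\mathrm Db_t,\mathrm D\sigma_t,\mathrm D\varphi_t,\mathrm Dh_t$ be these derivatives at $(t,X_t,m_t,u_t)$. They are uniformly Lipschitz functions of the direction. In the Gaussian environment, the system
\begin{equation}\label{eq:linear}
\begin{gathered}
d\dot X_t=\mathrm Db_t(\dot X_t,\dot m_t)\,dt+\mathrm D\sigma_t(\dot X_t,\dot m_t)\,dB_t,\qquad\dot X_0=0,\\
\dot m_t=G_t+\E^P\,\mathrm D\varphi_t(\dot X_t)
\end{gathered}
\end{equation}
therefore has a unique square-integrable solution. Set
\[
\Xi_t=\mathrm Dh_t(\dot X_t,\dot m_t),\qquad\Gamma^{[c]}_t=\mathcal S_c\bigl(\cA(X_t,m_t),\Xi_t\bigr).
\]
Let $\Theta^{[c]}$ solve \eqref{eq:backward} in the Gaussian environment with signal $\Gamma^{[c]}$.

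\begin{theorem}[Simultaneous particle--Yosida limit]\label{thm:limit}
Assume {\rm(H1)--(H3)} and {\rm(H5)}, and fix $P\in\cP$. Let $\lambda_N\in[0,1]$ satisfy $\lambda_N\to0$ and $\lambda_N\sqrt N\to c\in[0,\infty]$. If $c=0$, assume that $\Gamma^{[0]}$ is single-valued almost everywhere; this is automatic under {\rm(H4)}. Then, under the coupling of Theorem~\ref{thm:general}, for every $i$,
\[
\|\Theta^{i,N}-\Theta^{[c]}(\omega^i,\omega^0)\|_*+\|\Gamma^{i,N}-\Gamma^{[c]}(\omega^i,\omega^0)\|\longrightarrow0 .
\]
In particular, under {\rm(H4)--(H5)} the unregularized particle system converges to $\Theta^{[0]}$, whereas the canonical solution is $\Theta^{[\infty]}$.
\end{theorem}

\begin{proof}
\textbf{Fluctuation of the gap.}
The pair $\epsilon^{-1}(\tilde X-X,\tilde m-m)$ solves \eqref{eq:linear} with each derivative replaced by the corresponding difference quotient. These quotients vanish at zero, are uniformly Lipschitz, and converge pointwise. Evaluated at $(\dot X,\dot m)$, they converge in $L^2$ by dominated convergence. Gronwall's lemma shows that the pair converges to $(\dot X,\dot m)$. Together with \eqref{eq:fwdrate}, this gives
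\[
\frac{h(\tilde X,\tilde m)-h(X,m)}\epsilon\to\Xi,\qquad
\frac{h(X^{i,N},m^N)-h(X^i,m)}\epsilon\to\Xi(\omega^i,\omega^0)
\]
in $L^2(dt\otimes\PP)$.

\medskip\noindent\textbf{Convergence of the signals.}
Apply Lemma~\ref{lem:tilt} along subsequences that converge almost everywhere. The signals are dominated by $C(1+|x|+|m|)$, evaluated at processes that converge in $L^2$. Hence, for every $c$ covered by the statement,
\begin{equation}\label{eq:signals}
\|\tilde\Gamma-\Gamma^{[c]}\|+\|\Gamma^{i,N}-\Gamma^{[c]}(\omega^i,\omega^0)\|\to0 .
\end{equation}

\noindent\textbf{The case $c>0$.}
The right side of \eqref{eq:bwdrate} tends to zero. By \eqref{eq:signalstab} and \eqref{eq:signals}, $\tilde\Theta\to\Theta^{[c]}$. The claim follows.

\medskip\noindent\textbf{The case $c=0$.}
Compare with the particle system of parameter $c'\epsilon$, where $c'>0$. The previous case, \eqref{eq:signalstab} and \eqref{eq:signals} give
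\[
\limsup_N\|\Theta^{i,N}-\Theta^{[0]}(\omega^i,\omega^0)\|_*\le C\|\Gamma^{[c']}-\Gamma^{[0]}\| .
\]
As $c'\downarrow0$, every limit point of $\mathcal S_{c'}(K,\zeta)$ lies in $\mathcal S_0(K,\zeta)$. By uniqueness and dominated convergence, the right side tends to zero.

\medskip\noindent\textbf{Uniqueness under (H4).}
The set $\cA(X_t,m_t)$ is a product of intervals, and the $j$th one is a point unless $X_{t,j}=r_t$. On this contact set, $(\tilde X_{t,j}-\tilde r_t)/\epsilon\to\Xi_{t,j}$. Lemma~\ref{lem:smallball} and Fatou's lemma give
\[
\int_0^T\PP\bigl(X_{t,j}=r_t,\ |\Xi_{t,j}|<\delta\bigr)dt\le C\delta^{2/5}.
\]
So $\Xi_{t,j}\ne0$ almost everywhere on the contact set, and the maximizer is unique.
\end{proof}

\subsection{An explicit example and its economic interpretation}

Take the ALA signal with $d=1$, $\varphi(x)=\chi(x)=x$, $f=g=0$ and $dX_t=X_t\,dB_t$. Under every $P$, let $\xi$ have the same bounded centered law, with $0<P(\xi=0)<1$. Hypotheses (H1)--(H5) hold, and $r_t=0$. The passive agents, for whom $\xi=0$, stay on the threshold. Their canonical signal and value are both zero.

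Here $\dot X=0$ and $\Xi=-G$. The process $G$ is a Gaussian martingale with strictly increasing variance $s_t=\E^PX_t^2$. For a passive agent, $\Gamma^{[c]}_t=\clip(-G_t/c)$. With $\mathsf N$ the standard normal distribution function, the unregularized limit is
\[
Y^{[0]}_t=\rho\int_t^T\Bigl[\kappa_+-(\kappa_++\kappa_-)\,\mathsf N\Bigl(\frac{G_t}{\sqrt{s_v-s_t}}\Bigr)\Bigr]dv .
\]
All passive agents share this random value. Its martingale part is orthogonal to their own noises. Moreover, by the symmetry of $G_t$,
\[
\E\bigl[Y^{[c]}_0\,\big|\,\xi=0\bigr]=-\rho\int_0^T\!\!\int_{\kappa_+}^{\kappa_-}\mathsf N\Bigl(-\frac{cy}{\sqrt{s_t}}\Bigr)dy\,dt .
\]
This increases strictly from $-\rho T(\kappa_--\kappa_+)/2$ at $c=0$ to $0$ at $c=\infty$. Distinct values of $c$ thus give distinct limits.

The interpretation is simple. In a large finite population, a passive agent is slightly behind the benchmark with probability close to one half. Diversification reduces the size of this shortfall but not the marginal reaction to it. The canonical solution misses the resulting term $-\rho T(\kappa_--\kappa_+)/2$, which is the same under every volatility model.

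\section{Discussion, limitations and future perspectives}

\subsection{Role of the additional assumptions}

Some noise in the reference is needed in Theorem~\ref{thm:iff}. A deterministic population sitting on the threshold is in permanent contact and is trivially chaotic.

Some differentiability is needed in Theorem~\ref{thm:limit}. Let $X$ be a standard Brownian motion, and take $\varphi(x)=x$, $A=\partial\vartheta$, $q=0$ and the Lipschitz function $h(x,m)=|m|\sin\log\log(e+1/|m|)$. Then $m^N=\epsilon W$ for a Brownian motion $W$. For $\lambda=\epsilon$, the signal converges in law to $\clip(|W|)$ along one subsequence and to $\clip(-|W|)$ along another. Theorem~\ref{thm:general} still applies, because the corrected system depends on $N$.

\subsection{Exact scope of the results}

Theorems~\ref{thm:general}, \ref{thm:uniform} and \ref{thm:iff} are uniform over $\cP$, whereas Theorem~\ref{thm:limit} concerns each model separately. The exponents $1/20$ and $1/120$ do not depend on the dimension, and we do not claim that they are optimal. The norm $\|\cdot\|_*$ controls initial values and time integrals, not suprema in time.

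As in \cite{KMBM}, the signal does not enter the forward equation. The volatility and control of a particle may depend on its whole past, but not on the other particles.

\subsection{Future perspectives}

Three problems remain. The first is the optimal exponent in Theorem~\ref{thm:uniform}. The second is the case $c=0$ when $\Xi$ vanishes on the contact set, where higher-order fluctuations should decide the selection. The third is to let the volatilities react to the whole population, so that they can respond to the common noise.

\section*{Conclusion}

For the ALA system with a noisy reference, time-averaged non-contact is exactly the condition for uniform propagation of chaos. When it fails, an approximation uniform in $(N,\lambda,P)$ still holds, conditionally on a Gaussian noise created by the population. In the limit, this noise selects the subgradient, and $\lambda\sqrt N$ measures how strongly the selection is pulled toward the minimal norm.

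\section*{Declarations}

\subsection*{Use of artificial intelligence}
The results and the text of this article were produced by an AI system.

\subsection*{Data availability}
The article uses no data.

\end{document}
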